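# Delayed Onset of Random Matrix Behavior in Two Spin-Conserving Qubit Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ramp in the spectral form factor of a chain of $N$ qubits with a conserved charge is expected to begin at the diffusion time, of order $N^2$. We prove that this fails for the disorder-averaged form factor of two standard models at zero magnetization. The first is the Floquet circuit of Haar random spin-conserving gates, with any fixed period. The second is the Heisenberg chain with uniform random fields of any strength $W>0$, where we also average over a short time window. In both models the form factor stays far above the ramp up to times $\exp(c\sqrt{N\log N})$. The Hamiltonian result holds with no energy filter, or with a filter that is flat near energy $N/4$. It does not cover narrow filters centered at zero energy. For the two-layer circuit we show that the averaged logarithm of the form factor is also anomalously large, up to times of order $N^2/(\log N)^{14}$. The excess comes from Anderson localized magnons in two oppositely polarized domains with pinned walls.

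## 1 Introduction and Summary

The spectral form factor of a chaotic system is expected to join the linear ramp of random matrix theory at a time $t_{\rm ramp}$, also called the Thouless time. Gharibyan, Hanada, Shenker and Tezuka [1] proposed that in a geometrically local system with a conservation law this is the diffusion time, so that $t_{\rm ramp}\sim N^2$ in one dimension. Their analytic evidence came from a spin-conserving circuit whose gates are redrawn at every step. They assumed that systems with static disorder have the same time scales.

Later work supported the proposal. Friedman, Chan, De Luca and Chalker [2] solved a Floquet circuit at infinite local dimension. At times $1\ll k\ll N^2$ they found a form factor of size $k\exp(\mathrm{const}\cdot N/\sqrt k)$, and they suggested that this scaling is generic. Winer and Swingle [3] obtained the diffusive onset from fluctuating hydrodynamics.

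We show that the proposal fails for both static versions of the XXZ model of [1]. A trace gives weight to every long-lived state, however atypical it is. Suppose that half of the ring is polarized up and half down. A single flipped spin in either domain is Anderson localized, so flipped spins separated by $C\log t$ sites do not interact before time $t$. There are $(\log t)^{cN/\log t}$ such states. They survive if the two domain walls stay in place, and the disorder pins these walls until time $t$ with probability $t^{-C}$. This suggests a contribution
$$t^{-C}(\log t)^{cN/\log t},$$
which exceeds the ramp until $\log t\sim\sqrt{N\log N}$.

The difficulty is to show that the remaining states, about which we know nothing, do not cancel this contribution.

### 1.1 Summary of Results

Throughout, $N\ge4$ is even and the qubits form a ring. We write $n_x=(1-\sigma^3_x)/2$, and $\mathrm{Tr}_r$ is the trace over the sector $\sum_x n_x=r$. Positive constants $c,C$ may change from line to line.

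The **XXZ circuit** [1,4] has independent gates $e^{i\alpha}\oplus V\oplus e^{i\beta}$, acting on the sectors of a bond with zero, one and two particles. The phases are uniform and $V$ is Haar distributed in $U(2)$. Let $U$ consist of $p$ brickwork steps, that is, $2p$ layers. Following [1] we repeat $U$ periodically and study
$$u_r(k,p)=\mathbb E\,|\mathrm{Tr}_rU^k|^2 .$$
The random matrix value is $k$ for $k\le\binom Nr$.

**Theorem 1.** *For each $p\ge1$ there is $C$ such that, for all $N$, all $0\le r\le N$ and all $k\ge3$,*
$$u_r(k,p)\ge (k+1)^{-2p}(\log k)^m,\qquad m=\min\Big\{r,\;N-r,\;\Big\lfloor \frac N{C\log k}\Big\rfloor\Big\}.$$

An average can be dominated by very rare samples, so we also bound the averaged logarithm.

**Theorem 2.** *Fix $p\ge1$ and put $N_*=N/(\log N)^{6p+1}$. There are $c,C$ such that, for large $N$ and $1\le k\le N^2$,*
$$\mathbb E\log|\mathrm{Tr}_{N/2}U^k|\ge cN_*-CkN_*^{-1/p}.$$

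For $p=1$ this is at least $cN/(\log N)^7$ up to $k=cN^2/(\log N)^{14}$. Since the logarithm never exceeds $N$, it has this size with probability at least $c/(\log N)^7$.

The **XXZ Hamiltonian** of [1] is the random-field Heisenberg chain
$$H=\sum_{x=1}^N\Big(\frac14\vec\sigma_x\cdot\vec\sigma_{x+1}+\frac{\omega_x}2\sigma^3_x\Big),$$
with independent $\omega_x$ uniform on $[-W,W]$. For a measurable filter $f:\mathbb R\to[-1,1]$, set
$$K_f(t)=\mathbb E\,\big|\mathrm{Tr}_{N/2}\,f(H)e^{-itH}\big|^2 .$$

**Theorem 3.** *For every $W>0$ and $0<\epsilon<1$ there is $C$ with the following property. Let $N\ge C$ and $N\le T\le\exp(N^{2/3})$, and put $\tau=(\log T)^2$. If $f(E)=1$ for $|E-N/4|\le\epsilon N$, then*
$$\frac1{4\tau}\int_{T-2\tau}^{T+2\tau}K_f(t)\,dt\ \ge\ T^{-C}(\log T)^{N/(C\log T)} .$$

The choice $f\equiv1$ gives the usual form factor. The theorem covers arbitrarily weak disorder, including the value $W=0.5$ that [1] uses for the diffusive regime.

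The filter shows that the effect does not come from the spectral edges. With high probability, $N/4$ is at a distance of order $N$ from both edges. For the lower edge, use the two Néel states as trial states. For the upper edge, divide the ring into segments of large fixed length $2l$, and polarize the two halves of each segment oppositely, in the order that maximizes the field energy. Each segment gains of order $W\sqrt l$ on average and loses at most $1$ in exchange energy.

**Corollary.** *Fix $p$, or fix $W$ and $\epsilon$, and take $r=N/2$. There is $0<c<1/4$ such that, for large $N$, the left sides in Theorems 1 and 3 exceed $e^{\sqrt{N\log N}}$ whenever*
$$N\le k,T\le e^{c\sqrt{N\log N}}.$$

This follows because $\log\log T/\log T$ is decreasing for large $T$. The ramp has height at most of order $NT$. So if these form factors have a ramp, it begins only at
$$t_{\rm ramp}\ge e^{c\sqrt{N\log N}},$$
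later than any power of $N$.

Section 2 proves Theorems 1 and 2, and Section 3 proves Theorem 3. Two auxiliary lemmas are proved in the appendices.

#### Other relevant work

The ramp has been proved in the thermodynamic limit of dual-unitary circuits [5] and for a static Hamiltonian built from them [6]. Domain-wall corrections to the ramp and the averaged logarithm of the form factor are studied in [7,8]. We know of no earlier superpolynomial lower bound on $t_{\rm ramp}$ for the Haar circuit or the weakly disordered chain.

Slow thermalization of the XXZ Floquet circuit was observed numerically in [9], and weak links are a familiar source of subdiffusion [10]. The closest physical idea is that rare polarized regions, or voids, control late-time quantities such as Rényi entropies and correlation functions [11]. We combine voids with localization.

The proofs use several known methods: Herman's subharmonicity argument [12], fractional moments and spectral averaging [13], contour deformation in a random potential [14], and Combes–Thomas weights [15]. Appendix A uses a comparison of eigenfunction profiles in the spirit of [16].

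## 2 XXZ Floquet Circuit

In this section constants depend only on $p$. We repeatedly use the following invariance. *Multiplying a gate by a diagonal unitary does not change its law, even after conditioning on the moduli of all gate entries.*

Call a bond *$\eta$-weak* if all $p$ gates on it have $|V_{12}|\le\eta$. Since $|V_{12}|^2$ is uniform on $[0,1]$, this has probability $\eta^{2p}$.

### 2.1 One Particle in a Block

A *block* $B$ is an interval of sites. Relative to the vacuum, a layer acts on one particle through the Haar matrices $e^{-i\alpha}V$. Compress each layer to $\ell^2(B)$ and let $\tilde v$ be the product of the $2p$ compressed layers. This contraction describes a particle that is removed when it leaves $B$.

A gate that straddles an end of $B$ contributes one diagonal entry to its layer. Replacing each such entry by its phase gives a unitary $v$. It agrees with $\tilde v$ on vectors supported more than $2p$ sites from the ends.

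Let $A$ be a fixed diagonal matrix with $0\le A\le1$. Then
$$\mathbb E|\mathrm{Tr}(A\tilde v)^k|^2\ \ge\ \sum_{x\in B}\mathbb E\big|((A\tilde v)^k)_{xx}\big|^2, \tag{1}$$
and the same holds conditionally on the moduli. To see this, multiply $\tilde v$ on the left by independent uniform phases $e^{i\theta_x}$. The trace is a homogeneous polynomial of degree $k$ in these phases, and its $\theta_x$ derivative is $ik((A\tilde v)^k)_{xx}$. The exponents of any monomial satisfy $\sum_x m_x^2\le k^2$, so Parseval's identity gives (1).

**Lemma 1.** *Let $x\in B$ be more than $4p$ sites from the ends. Condition on the moduli of the gates on the four bonds nearest $x$, and suppose the two bonds at $x$ are $\eta$-weak. With probability at least $0.99$, $v$ has an eigenvector with*
$$\psi(x)=1,\qquad |\psi(y)|\le C\eta e^{-c|y-x|}\quad(y\ne x).$$

*Proof.* Take $x=0$ and fix a small constant $\eta_1$. Call $R\in\{4p,8p,\dots\}$ a barrier if those of the bonds $(R,R+1)$, $(-R-1,-R)$ that lie in $B$ are $\eta_1$-weak. These events are independent and have probability at least $\eta_1^{4p}$.

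Let $R_0=0$ and let $R_1<R_2<\cdots$ be the barriers. Let $P_0$ project onto site $0$, and let $P_j$ project onto $R_{j-1}<|y|\le R_j$. The matrix $v$ has bandwidth $2p$, so it is block tridiagonal, and $P_jvP_{j-1}$ has at most $C$ nonzero entries. Commuting the projection onto $|y|\le R_{j-1}$ through the layers bounds these entries by $2p\eta$ for $j=1$ and by $2p\eta_1$ for $j>1$.

For all but finitely many $\lambda$ on the unit circle there is a unique $\psi_\lambda$ such that $\psi_\lambda(0)=1$ and $(v-\lambda)\psi_\lambda$ vanishes away from $0$. It satisfies
$$P_j\psi_\lambda=g_j\,vP_{j-1}\psi_\lambda,\qquad g_j=P_j(\lambda-v_{\ge j})^{-1}P_j, \tag{2}$$
where $v_{\ge j}$ is the compression to $|y|>R_{j-1}$.

Take $\lambda$ uniform on the circle, and multiply $v$ on the left by $\exp(i\sum_j\theta_jP_j)$ with independent uniform $\theta_j$. Then $g_j$ does not depend on $\theta_i$ for $i<j$. The Schur complement formula gives $g_j=(\lambda-e^{i\theta_j}S)^{-1}$, with $S$ independent of $\theta_j$. The matrix $S$ is a contraction. Indeed, at $\theta_j=0$, for each $a$ in the range of $P_j$ there is $b$ orthogonal to that range with $v_{\ge j}(a+b)=Sa+\lambda b$.

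The function $\langle a,(1-zS)^{-1}a\rangle$ has positive real part in the unit disk. Its square root therefore has modulus at most $\sqrt2$ times its real part. The mean value property and polarization give
$$\int|g_j(y,y')|^{1/2}\,d\theta_j\le C .$$
Expand (2) in matrix entries and integrate over $\theta_1,\theta_2,\dots$ in that order. For $y$ in the $j$-th shell, this bounds the average of $|\psi_\lambda(y)|^{1/2}$ by $C\eta^{1/2}(C\eta_1^{1/2})^{j-1}$. Choose $C\eta_1^{1/2}\le1/2$ and average over the barriers:
$$\mathbb E|\psi_\lambda(y)|^{1/2}\le C\eta^{1/2}e^{-c|y|}.$$

Now apply Markov's inequality to $\sum_{y\ne0}e^{c|y|/2}|\psi_\lambda(y)|^{1/2}$. The set $\mathcal G$ of $\lambda$ for which $\psi_\lambda$ obeys the stated bound has mean normalized Lebesgue measure at least $0.99$.

The set $\mathcal G$ does not depend on $\theta_0$. The $\theta_0$ average of the spectral measure of $v$ at site $0$ is Lebesgue measure, because $(v^j)_{00}$ averages to zero for every $j\ge1$. Hence this spectral measure gives $\mathcal G$ positive mass with probability at least $0.99$. In that case some $\psi_\lambda$ with $\lambda\in\mathcal G$ is an eigenvector. ∎

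Suppose in addition that $A_{xx}=1$ and $\|1-A\|\le\nu/k$. If $x$ is at distance $l$ from the ends, this eigenvector satisfies
$$\|(A\tilde v-\lambda)\psi\|\le C\eta(e^{-cl}+\nu/k).$$
Since $A\tilde v$ is a contraction and $\|\psi-\delta_x\|\le C\eta$, it follows that
$$\big|((A\tilde v)^k)_{xx}\big|\ge1-C\eta\,(1+\nu+ke^{-cl}). \tag{3}$$

### 2.2 The Averaged Form Factor

*Proof of Theorem 1.* Take blocks of length $\ell=\lceil C_0\log k\rceil$. Apply (3) with $A=1$, $\nu=0$ and a small constant $\eta$ to each site in the middle half of a block. For large $C_0$, (1) gives
$$\mathbb E|\mathrm{Tr}\,\tilde v^k|^2\ge c\ell\ge\log k. \tag{4}$$

By particle-hole symmetry we may assume $r\le N/2$. Declare an arc of $r-m$ sites *full*. Place $m$ blocks in its complement and declare all remaining sites *empty*, so that each block has an empty neighbor on each side. There is room for this if $C$ is large.

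Write $\mathrm{Tr}_rU^k$ as a sum over closed histories of occupation numbers. Keep only the histories in which

- the empty sites are unoccupied after every layer,
- the full sites are occupied after every layer, and
- each block contains one particle.

This restriction cannot increase the mean square. To see this, insert an independent uniform phase $e^{i\theta_{x,a}n_x}$ at each site $x$ after each layer $a$ of $U$. A history acquires the factor $\exp(i\sum\theta_{x,a}m_{x,a})$, where $m_{x,a}$ counts the periods in which $x$ is occupied after layer $a$. The first two conditions say that $m_{x,a}=0$ or $m_{x,a}=k$. Given these, the charge of each block is constant, and the third condition says that $\sum_{x\in B}m_{x,a}=k$. The restriction thus keeps a subset of the Fourier coefficients, and Parseval's identity applies.

The restricted sum factorizes. Up to phases, each block gives $\mathrm{Tr}\,\tilde v^k$. Each gate joining a full site to an empty site gives $|V_{11}|^k$, and there are at most $2p$ such gates. All other gates give phases. The factors involve disjoint sets of gates and are independent. Since $\mathbb E|V_{11}|^{2k}=1/(k+1)$, the theorem follows from (4). ∎

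### 2.3 The Averaged Logarithm

We now replace Parseval's identity by subharmonicity. For a polynomial $\mathcal P$, let $\log\mathsf M(\mathcal P)$ be the mean of $\log|\mathcal P|$ over the unit torus. This mean cannot increase when one of the circles is shrunk, or when a variable is set to zero. We also use Mahler's inequality [17]: if $\mathcal P$ has degree at most $\ell$ in each variable, the coefficient of $\prod_j z_j^{q_j}$ has modulus at most $\mathsf M(\mathcal P)\prod_j\binom\ell{q_j}$.

*Proof of Theorem 2.* Put $\ell=\lceil C_0\log N\rceil$, $\nu=8\log N$ and $\eta=c_0/\log N$, with $C_0$ large and $c_0$ small. In an arc of length $N/8$, place $b\asymp N/\ell$ blocks of length $\ell$, each with an empty neighbor on each side. Near the center of each block choose a *central pair* of sites joined by a gate of the last layer. Set
$$m_0=\lfloor b\eta^{6p}/100\rfloor\asymp N_* .$$

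**Choosing the domain walls.** Outside this arc take two windows of $m_0$ bonds each. Position them so that any choice of one bond from each window bounds an arc that avoids the blocks and has $N/2-m$ sites, with $m_0\le m\le3m_0$.

In each window choose the bond minimizing $\Xi=-\sum\log|V_{11}|^2$, where the sum runs over its $p$ gates. Each $\Xi$ is a sum of $p$ independent exponential variables, so the minimum has mean at most $Cm_0^{-1/p}$. Declare the arc between the chosen bonds full, and all other sites outside the blocks empty. These choices depend only on moduli.

**Decoupling the blocks.** Insert the following operators, each with its own variable $z$:

- $z^{n_x}$ on each empty site and $z^{1-n_x}$ on each full site, after every layer;
- $z^{n_xn_{x+1}}$ on each central pair, after the last layer;
- $z^{\sum n_x}$, summed over the noncentral block sites, after the last layer.

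For $|z|=1$ they do not change the law of the circuit. Set the first two kinds of variable to zero and shrink the last circle to radius $e^{-\nu/k}$. This gives
$$\mathbb E\log|\mathrm{Tr}_{N/2}U^k|\ge-Ckm_0^{-1/p}+\mathbb E\log\mathsf M(\mathcal P),\qquad \mathcal P=\sum_{\sum q_j=m}\ \prod_jZ_{j,q_j}z_j^{q_j}. \tag{5}$$
Here $Z_{j,q}$ is the modified $q$-particle trace in block $j$, normalized by the vacuum phase so that $Z_{j,0}=1$. The variables $z_j$ come from one more uniform phase coupled to the charge of each block. Different blocks are independent of each other and of $m$.

After the last layer, at most one particle occupies a central pair. Every other particle in the block is damped. Therefore
$$|Z_{j,q}|\le\ell^qN^{-8(q-1)}\qquad(q\ge2). \tag{6}$$
Also $Z_{j,1}=\mathrm{Tr}(A\tilde v)^k$, where $A$ equals $1$ on the central pair and $e^{-\nu/k}$ elsewhere. Hölder's inequality gives $|Z_{j,1}|\le\mathrm{Tr}A^k\le\sqrt5$.

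**Good blocks.** Call a block *good* if $|Z_{j,1}|^2\ge3/2$. Suppose the three bonds touching its central pair are $\eta$-weak. Then (1) and (3), applied to both central sites, give a conditional mean of $|Z_{j,1}|^2$ of at least $1.9$. Since $|Z_{j,1}|^2\le5$, a block is good with probability at least $\eta^{6p}/10$. Thus at least $3m_0$ blocks are good, except with probability $e^{-cm_0}$.

On this event keep $m$ good blocks and set all other $z_j$ to zero. Compare each remaining monomial with the one having all $q_j=1$. Inserting the factor $\prod_jN^{4(q_j-1)}=1$ and using (6), the sum of the moduli of the ratios is at most
$$\Big(1+N^{-4}+\sum_{q\ge2}\ell^qN^{-4(q-1)}\Big)^m-1\le\frac12 .$$
Hence $\mathsf M(\mathcal P)\ge\frac12(3/2)^{m/2}$.

On the exceptional event, Mahler's inequality gives $\mathsf M(\mathcal P)\ge\prod_{j\le m}|Z_{j,1}|/\ell$. Using subharmonicity to freeze the particle on a central site gives $\mathbb E\log|Z_{j,1}|\ge-pk$. The negative part of this logarithm therefore has mean at most $pk+2$.

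The exceptional event implies that fewer than $3m_0$ of the blocks other than $j$ are good. This last event is independent of block $j$ and has probability at most $e^{-cm_0}$. The exceptional contribution to (5) is consequently at least
$$-3m_0(pk+2+\log\ell)e^{-cm_0}=-o(1).$$
So $\mathbb E\log\mathsf M(\mathcal P)\ge cm_0$, which proves the theorem. ∎

## 3 Time Independent XXZ Hamiltonian

The Hamiltonian has no weak bonds, and its bounded fields cannot freeze a site exactly. We instead average over the fields in thick margins between blocks. After a contour deformation these margins absorb particles, which decouples the blocks for all many-body states at once.

We choose constants $\sigma,C_1,\theta,C_2,M$ in that order, depending only on $W$ and $\epsilon$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $T$. Put
$$\ell=\lceil C_1\log T\rceil,\qquad w=\lceil C_2\log T\rceil\ge\ell,\qquad\delta=T^{-1/4}.$$

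### 3.1 Defects and Blocks

Fix a reference configuration in which one half of the ring is empty and the other half is occupied. On the empty half set $s_x=1$ and $d_x=n_x$. On the occupied half set $s_x=-1$ and $d_x=1-n_x$. Thus $d_x$ counts *defects*, and our sector is $Q:=\sum_xs_xd_x=0$.

The variables $\mu_x=s_x\omega_x$ are independent and uniform on $[-W,W]$. With $P_{x,x+1}$ the swap operator,
$$H=E_*-\mathcal H,\qquad\mathcal H=\frac12\sum_x(1-P_{x,x+1})+\sum_x\mu_xd_x,\qquad E_*=\frac N4+\frac12\sum_x\mu_x .$$

A single defect in an infinite polarized chain has Hamiltonian
$$(h\psi)(x)=(1+\mu_x)\psi(x)-\tfrac12\psi(x+1)-\tfrac12\psi(x-1).$$
The Kunz–Souillard theorem [18] applies to independent, identically distributed potentials with a bounded, compactly supported density. It says that $h$ almost surely has pure point spectrum and that
$$\mathbb E\sup_t|\langle\delta_y,e^{-ith}\delta_x\rangle|\le Ce^{-c|x-y|}. \tag{7}$$
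We need two further facts, proved in Appendices A and B.

**Lemma 2.** *The limit $\lim_{t\to\infty}\mathbb E|\langle\delta_0,e^{-ith}\delta_0\rangle|^2$ exists and is positive.*

**Lemma 3.** *Let $\sigma>0$ be sufficiently small, depending on $W$. Consider $\mathcal H$ on an open chain of $2L$ sites, with the reference domain wall in the middle. For each large $L$ there is an integer $q_*$ such that the following holds whenever all $\mu_x\in[W-\sigma,W]$. In the sector $Q=q_*$, the lowest eigenvalue $E_0$ is simple, the gap above it is at least $c$, and $|\partial E_0/\partial\mu_x|\le Ce^{-c|x|}$. Here $|x|$ is the distance from the middle, and $c,C$ depend only on $W$.*

Divide the ring into blocks. Each block has a *core* of $2\ell$ sites between two *margins* of $w$ to $2w$ sites each. Two *kink blocks*, with margins of length $w$, are centered on the reference domain walls. Each of the two remaining arcs contains $n\asymp N/w$ *magnon blocks*. Note that $n\ge cN^{1/3}$. The bonds between blocks are called *cuts*.

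Let $\mathcal H_j$ and $Q_j$ be the restrictions of $\mathcal H$ and $Q$ to block $j$. Assign to each magnon block the charge $q_j=\pm1$ of one defect. Assign to the kink blocks the charges $\pm q_*$ from Lemma 3, which are related by a spin flip. Then $\sum_jq_j=0$.

### 3.2 An Auxiliary Ensemble

Partition $[-W,W]$ into cells of equal width $\sigma\le\epsilon/10$, small enough for Lemma 3. Assign an interval $J_x$ to each site:

- the top cell $[W-\sigma,W]$ throughout the kink blocks;
- the whole interval $[-W,W]$ in the magnon cores;
- arbitrary cells in the magnon margins, provided that their midpoints sum to at most $\sigma N$ in absolute value.

The events $\mathcal E_J=\{\mu_x\in J_x\text{ for all }x\}$ are disjoint up to null sets. By Chebyshev's inequality,
$$\sum_J\mathbb P(\mathcal E_J)\ge\tfrac12(\sigma/2W)^{4(\ell+w)}\ge T^{-C}. \tag{8}$$
If $C_2/C_1$ is large, the cores occupy a small fraction of the ring. On each $\mathcal E_J$ we then have
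$$|E_*-N/4|\le\epsilon N/4. \tag{9}$$

Fix $J$. All estimates below are uniform in $J$. Let $y_x$ be uniform on the interval $J'_x$ obtained by removing $2\delta$ from each end of $J_x$. For each block let $u_j$ and $v_j$ have density proportional to $(\delta^2-u^2)^M$ on $[-\delta,\delta]$, where $M$ is an integer. Take all these variables independent, and for $x$ in block $j$ set
$$\mu_x=y_x+s_xu_j+v_j\,1_{\{x\text{ is in a margin}\}} .$$
Write $\mathbb E'$ for this average, and $\|\cdot\|_2$ for its $L^2$ norm. Conditioning on $u,v$ and comparing densities shows that, for any function $X$ of the fields,
$$\mathbb E'|X|^2\le e^{C\delta N}\,\mathbb E\big[|X|^2\,\big|\,\mathcal E_J\big]. \tag{10}$$

The variable $u_j$ selects the charge of an isolated block, since it adds $u_jQ_j$ to $\mathcal H_j$. Integration by parts gives, for $|t-T|\le2\tau$ and every possible block charge $q$,
$$\mathbb E'e^{i(Tq_j-tq)u_j}=\begin{cases}1-o(1),&q=q_j,\\ O_M(T^{-3M/4}),&q\ne q_j.\end{cases} \tag{11}$$

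### 3.3 Single Blocks

Define
$$z_j(t)=\mathbb E'\big[e^{iTq_ju_j}\,\mathrm{Tr}_{Q_j=q_j}e^{-it\mathcal H_j}\ \big|\ y_x,\ x\text{ in the core of block }j\big].$$

**Lemma 4.** *If $C_1$ is large, there is $t_0$ with $|t_0-T|\le\tau$ such that $\|z_j(t_0)\|_2^2\ge c\ell$ for every magnon block and $\|z_j(t_0)\|_2\ge1/2$ for both kink blocks.*

*Proof.* By (11) we may set $u_j=0$, at the cost of a factor $1-o(1)$.

**Magnon blocks.** We prove the bound for every $|t-T|\le\tau$. Let $G(t)$ be the one-defect propagator of the block, and let $g_x$ be $G_{xx}(t)$ averaged over the margins. For $x$ in the core, $\partial_xz_j=-itg_x$, where $\partial_x=\partial/\partial y_x$.

Couple the core fields to the potential of $h$ so that they agree with probability $1-O(\ell\delta)$. Let $X$ be the middle half of the core. For $x\in X$, Duhamel's formula and (7) show that $g_x$ differs in mean from $\langle\delta_x,e^{-ith}\delta_x\rangle$ by $O(\ell\delta+te^{-c\ell})=o(1)$.

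By Lemma 2 there is therefore a fixed smooth function $0\le\beta\le1$, compactly supported in $(-W,W)$, such that $\mathbb E'[\beta(y_x)|g_x|^2]\ge c$. Put $Y_x=\beta(y_x)\bar g_x$. Integration by parts gives
$$c|X|\le\sum_{x\in X}\mathbb E'[Y_xg_x]\le\frac1t\,\|z_j\|_2\,\Big\|\sum_{x\in X}\partial_xY_x\Big\|_2 .$$
Two further integrations by parts give
$$\Big\|\sum_{x\in X}\partial_xY_x\Big\|_2^2=\sum_{x,x'\in X}\mathbb E'\big[\partial_{x'}Y_x\,\overline{\partial_xY_{x'}}\big]\le\sum_{x,x'\in X}\mathbb E'|\partial_{x'}Y_x|^2 .$$
By unitarity,
$$\sum_{x'}|\partial_{x'}G_{xx}(t)|\le\int_0^t\sum_{x'}|G_{xx'}(s)G_{x'x}(t-s)|\,ds\le t .$$
The preceding double sum is thus at most $|X|(t+C)^2$, and $\|z_j\|_2^2\ge c|X|$.

**Kink blocks.** Let $\bar E$ be $E_0$ averaged over the margins. For large $C_1$, Lemma 3 gives $|E_0-\bar E|\le T^{-2}$. Let $\varphi$ be the centered Gaussian density of variance $\tau$. Then
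$$\int\varphi(s)\,\mathrm{Tr}_{Q_j=q_j}e^{-i(T+s)(\mathcal H_j-\bar E)}ds=\sum_ae^{-iT(E_a-\bar E)-\tau(E_a-\bar E)^2/2}=1+o(1),$$
because there are at most $T^C$ levels and the gap is at least $c$. Restricting to $|s|\le\tau$ changes the integral by $o(1)$.

Average over the margins and apply Minkowski's inequality. This gives $t_0$ with $\|z_j(t_0)\|_2\ge1-o(1)$. The two kink blocks have the same law up to a spin flip, so the same $t_0$ serves for both. ∎

We will test the trace against the functional
$$\mathcal L(X)=\mathbb E'\Big[X\prod_jF_j\Big],\qquad F_j=e^{iTq_ju_j}\,\frac{\overline{z_j(t_0)}}{\|z_j(t_0)\|_2}.$$
By independence, $|\mathcal L(X)|\le\|X\|_2$. An isolated block with its assigned charge contributes
$$a_j(t)=\mathbb E'\big[F_j\,\mathrm{Tr}_{Q_j=q_j}e^{-it\mathcal H_j}\big],\qquad a_j(t_0)=\|z_j(t_0)\|_2 .$$

### 3.4 Decoupling the Blocks

Multiply the coupling $b_e=\frac12(1-P_e)$ on each cut $e$ by a parameter $\zeta_e\in[0,1]$. Let $S$ be a nonempty set of cuts, and let $\mathcal B$ be the set of blocks adjacent to them. Then $|\mathcal B|/2\le|S|\le|\mathcal B|$. Set $\zeta_e=0$ outside $S$ and define
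$$\Delta_S=\int_{[0,1]^S}\Big(\prod_{e\in S}\partial_{\zeta_e}\Big)\,\mathrm{Tr}_{\mathcal B}\big[e^{i\vartheta Q}e^{-it\mathcal H(\zeta)}\big]\,d\zeta .$$
Here the operators are restricted to the blocks in $\mathcal B$, and the trace runs over all their states.

**Lemma 5.** *For suitable $\theta,C_2,M$, all real $\vartheta$ and all $|t-T|\le2\tau$,*
$$\Big|\mathbb E'\Big[\Delta_S\prod_{j\in\mathcal B}F_j\Big]\Big|\le T^{-4|\mathcal B|}.$$

*Proof.* Fix the core fields and the $u_j$, and hence the $F_j$. Since $\mathbb E'|F_j|\le1$, it suffices to bound the remaining average uniformly. By Duhamel's formula, the derivative is an integral over times $t_e\in[0,t]$ of a trace with one insertion of $-ib_e$ at each $t_e$. Fix these times and $\zeta$.

**Step 1: absorption.** The trace is entire in the fields. At each margin site, deform the integration contour to
$$y_x-i\gamma'_x,\qquad\gamma'_x=\theta\,\mathrm{dist}(y_x,\partial J'_x),\qquad 0<\theta\le1 .$$
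The Jacobians contribute at most $e^{2\theta^2w}$ per block.

Deform each $v_j$ to the lower semicircle $|v_j|=\delta$. There $|\delta^2-v_j^2|=2\delta|\mathrm{Im}\,v_j|$, so the resulting complex measure has total variation at most $C_M$. Call block $j$ *bad* if $|\mathrm{Im}\,v_j|<T^{-1/2}$. The bad part of the contour has variation at most $C_MT^{-M/4}$.

The Hamiltonian is now Hermitian apart from a term $-i\sum_x\gamma_xd_x$. Here $\gamma_x=\gamma'_x+|\mathrm{Im}\,v_j|$ in the margins and $\gamma_x=0$ in the cores.

**Step 2: a time-dependent weight.** In each of the two margins next to a cut $e\in S$, choose $\lfloor w/2\rfloor$ disjoint bonds. Let $\lambda_e\le w$ be the smaller of the two sums
$$\frac14\sum_{\text{chosen bonds}}\min(\gamma'_x,\gamma'_{x+1}).$$
There is a profile $0\le\Phi^e_x\le\lambda_e$, supported in these two margins, that equals $\lambda_e$ on both sites of $e$. It changes only across chosen bonds, and by at most $\frac14\min(\gamma'_x,\gamma'_{x+1})$ across each. If a block adjacent to $e$ is bad, use $\Phi^e=0$ instead.

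Writing $\{\cdot\}$ for the fractional part, put
$$\phi_x(s)=\sum_{e\in S}\Phi^e_x\Big\{\frac{s-t_e}t\Big\},\qquad\mathcal W(s)=\exp\sum_x\phi_x(s)d_x .$$
Each profile grows slowly and drops to zero at time $t_e$. Since $\mathcal W(t)=\mathcal W(0)$, conjugating the evolution by $\mathcal W(s)$ leaves the trace unchanged.

Consider the Hermitian part of the conjugated generator $-i\mathcal W\mathcal H\mathcal W^{-1}+\sum_x\dot\phi_xd_x$ between insertions. A bond across which $\phi$ changes by $a$ contributes at most
$$\tfrac12|\sinh a|\,(d_x+d_{x+1})\le\tfrac14(\gamma_xd_x+\gamma_{x+1}d_{x+1}).$$
Also, wherever $\dot\phi_x\ne0$ we have $\dot\phi_x\le w/t\le T^{-1/2}/4\le\gamma_x/4$. The Hermitian part is therefore at most $-\Gamma$, where $\Gamma=\frac12\sum_x\gamma_xd_x$.

By the Trotter formula and Hölder's inequality, the conjugated evolution over an interval of length $s$ has Schatten $(t/s)$-norm at most $(\mathrm{Tr}\,e^{-t\Gamma})^{s/t}$.

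At time $t_e$ the insertion becomes $b_e\exp(-\sum_x\Phi^e_xd_x)$. The projection $b_e$ annihilates configurations with no defect on $e$. So this insertion has norm at most $e^{-\lambda_e}$ if neither adjacent block is bad, and at most $1$ otherwise.

**Step 3: the bound.** We have $\mathrm{Tr}\,e^{-t\Gamma}=\prod_x(1+e^{-t\gamma_x/2})$. Each core contributes $4^\ell$. The margins of a block contribute at most $16^w$ if it is bad, and at most $2$ otherwise. A bad block also costs at most two factors $e^{\lambda_e}\le e^w$. Hölder's inequality now bounds the trace by
$$\prod_{j\in\mathcal B}\big(2\cdot4^\ell\,e^{5w\,1_{\{j\text{ bad}\}}}\big)\prod_{e\in S}e^{-\lambda_e}.$$

The $\lambda_e$ are independent functions of the $y_x$. Each is the smaller of two sums of $\lfloor w/2\rfloor$ independent terms, so $\mathbb E'e^{-\lambda_e}\le2e^{-c_1\theta w}$, where $c_1$ depends only on $\sigma$. Including the time integrals and the contour weights gives the bound
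$$\Big[C_M\,T\,4^\ell\,\big(1+e^{5w}T^{-M/4}\big)\,e^{(2\theta^2-c_1\theta/2)w}\Big]^{|\mathcal B|}.$$
Choose $\theta\le c_1/8$. Then choose $C_2$ so that $4^\ell e^{-c_1\theta w/4}\le T^{-6}$. Finally choose $M$ so that $e^{5w}\le T^{M/4}$. ∎

### 3.5 Collecting the Terms

*Proof of Theorem 3.* Write
$$Z(t)=\mathrm{Tr}_{Q=0}\,e^{-it\mathcal H}=\int_0^{2\pi}\mathrm{Tr}\big[e^{i\vartheta Q}e^{-it\mathcal H}\big]\frac{d\vartheta}{2\pi}.$$
Apply the fundamental theorem of calculus in each $\zeta_e$. The integrand becomes a sum over $S$ of $\Delta_S$ times the traces of the remaining isolated blocks, with $\Delta_\emptyset=1$. Split each isolated trace into its assigned charge and all other charges.

Group the terms by the set $D$ of blocks that touch $S$ or have an unassigned charge. By independence,
$$\mathcal L(Z(t))=\sum_D\mathcal A_D(t),\qquad\mathcal A_D(t)=\rho_D(t)\prod_{j\notin D}a_j(t),\qquad\rho_\emptyset=1 .$$

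Suppose $|t-T|\le2\tau$. By (11), the unassigned charges of an isolated block contribute at most $C_M2^{6w}T^{-3M/4}\le T^{-4}$, if $M$ is large. Each $D$ arises from at most $2^{|D|}$ sets $S$. Lemma 5 therefore gives $|\rho_D(t)|\le T^{-3|D|}$.

There are at most $N\le T$ blocks, and $a_j(t_0)\ge1/2$ for each. With Lemma 4 we obtain
$$|\mathcal L(Z(t_0))|\ge\big[2-(1+2T^{-3})^N\big]\prod_ja_j(t_0)\ge(c\ell)^n. \tag{12}$$

**Inserting the filter.** Set
$$g(s)=\frac{\sin(\epsilon Ns/2)}{\pi s}\Big(\frac{\sin(\epsilon s/4)}{\epsilon s/4}\Big)^N,\qquad\chi(E)=\int g(s)e^{-isE}ds .$$
The function $\chi$ is an indicator function convolved with $N$ uniform densities. It equals $1$ for $|E|\le\epsilon N/4$ and vanishes for $|E|\ge3\epsilon N/4$. Moreover,
$$|g|\le N,\qquad\int|g|\le CN,\qquad\int_{|s|>\tau}|g|\le(\epsilon\tau/4)^{-N}.$$
Put
$$X=\mathrm{Tr}_{Q=0}\big[\chi(\mathcal H)e^{-it_0\mathcal H}\big]=\int g(s)Z(t_0+s)\,ds .$$

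As a function of $t$, $\mathcal A_D$ contains only frequencies of size at most $C(n+w|D|+w)$. This is because a magnon block outside $D$ has one defect, while any block has energy $O(w)$. For a small constant $c_2$, integration against $g$ therefore leaves all terms with $|D|\le c_2n$ unchanged.

For the other terms, when $|t-T|\le2\tau$,
$$\sum_{|D|>c_2n}|\mathcal A_D(t)|\le2^{2n+2}\,T^{-3c_2n}\,(6w)^{2n}\,2^{8w}\le T^{-2}.$$
Here we bounded each $|a_j|$ by the dimension of its sector. For all real $t$, writing $\Delta_S$ as an alternating sum over $\zeta\in\{0,1\}^S$ gives $\sum_D|\mathcal A_D(t)|\le6^N$. The bounds on $g$ now yield
$$\mathcal L(X)=\mathcal L(Z(t_0))+o(1). \tag{13}$$

By (9), $\chi(\mathcal H)=\chi(\mathcal H)f(H)$. Since $f$ is real and $\mathcal H=E_*-H$,
$$|X|\le1+N\int_{T-2\tau}^{T+2\tau}\big|\mathrm{Tr}_{N/2}f(H)e^{-itH}\big|\,dt .$$
Combine this with (10), (12), (13) and the Cauchy–Schwarz inequality. Since $\delta N=o(n)$,
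$$\mathbb E\Big[\frac1{4\tau}\int_{T-2\tau}^{T+2\tau}\big|\mathrm{Tr}_{N/2}f(H)e^{-itH}\big|^2dt\ \Big|\ \mathcal E_J\Big]\ge T^{-3}e^{-C\delta N}(c\ell)^{2n}\ge T^{-3}(\log T)^n .$$
Sum over $J$ using (8), and recall that $n\ge N/(C\log T)$. ∎

## 4 Closing Remarks

In these two models the onset time of the averaged form factor is not the diffusion time. For the circuit, the form factor also violates the scaling law of [2] well before $k\sim N^2$. At half filling, Theorem 1 gives
$$\liminf_{N\to\infty}\frac1N\log u_{N/2}(k,p)\ge\frac{c\log\log k}{\log k},$$
in place of a decay like $k^{-1/2}$.

The calculations in [1,2] are not contradicted. Gates that are redrawn in time do not localize a magnon, and at infinite local dimension the polarized state is itself chaotic. What fails is the extrapolation to qubits with static disorder.

Our results are lower bounds. We do not prove that a ramp eventually appears, and we make no claim about transport in typical states. The constants are too poor to say anything about the sizes reached by exact diagonalization. A narrow filter at zero energy removes the states used in Section 3, so a diffusive onset remains possible for that quantity.

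The local randomly coupled qubit model of [1], which conserves only energy, is not covered. Localized excitations above its ground state may play the role of our magnons. It would also be interesting to know whether the averaged logarithm stays anomalous beyond $N^2$, since Theorem 2 stops short of that time.

## Appendix A: The Return Probability

*Proof of Lemma 2.* Let $\psi_a$ be a real orthonormal eigenbasis of $h$, with eigenvalues $E_a$. Constancy of the Wronskian shows that the eigenvalues are simple.

**Distinct eigenvectors almost surely have distinct densities.** Suppose $a\ne b$ and $\psi_b(x)=\varsigma_x\psi_a(x)$ for signs $\varsigma_x$. Subtracting the two eigenvalue equations gives $\mathsf A\psi_a=\lambda\psi_a$. Here $\lambda=E_b-E_a\ne0$, and $\mathsf A$ is the adjacency matrix of the bonds across which $\varsigma$ changes.

The adjacency matrix of an infinite path has no $\ell^2$ eigenvector, and $\psi_a$ cannot vanish at two consecutive sites. So all components of $\mathsf A$ are finite, and $\psi_a$ is nonzero on infinitely many of them. In particular $\lambda$ is algebraic. At the left end $x$ of each such component,
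$$\psi_a(x+1)=\lambda\psi_a(x)\ne0 .$$

Take three such sites $x<x'<x''$. Then $E_a$ is an eigenvalue of the restrictions of $h$ to both $(x,x']$ and $(x',x'']$, with boundary conditions determined by $\lambda$. For fixed $\lambda,x,x',x''$, these two matrices are independent. Any fixed number is almost surely not an eigenvalue of either, so they almost surely share no eigenvalue. A countable union proves the claim.

**Dephasing.** Let $\xi_x$ be independent and uniform on $[-1,1]$, and let $\mathsf V$ be multiplication by $2^{-|x|}\xi_x$. For fixed $\kappa>0$, adding $\kappa\mathsf V/t$ to the potential changes its law by $O(\kappa/t)$ in total variation.

Put $\mathsf V_a=\langle\psi_a,\mathsf V\psi_a\rangle$. The vector $(\mathsf V-\mathsf V_a)\psi_a$ is orthogonal to $\psi_a$, so it lies in the closure of the range of $h-E_a$. For any $\eta>0$, choose $\phi$ with
$$\|(h-E_a)\phi+(\mathsf V-\mathsf V_a)\psi_a\|\le\eta .$$
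Then $\psi_a+\kappa\phi/t$ is an approximate eigenvector of $th+\kappa\mathsf V$, with eigenvalue $tE_a+\kappa\mathsf V_a$ and error at most $\kappa\eta+O(1/t)$. Since $\eta$ is arbitrary, as $t\to\infty$ we get
$$\langle\delta_0,e^{-i(th+\kappa\mathsf V)}\delta_0\rangle=\sum_a\psi_a(0)^2e^{-itE_a-i\kappa\mathsf V_a}+o(1).$$

For $a\ne b$ the densities differ at some site, so $\mathbb E_\xi e^{-i\kappa(\mathsf V_a-\mathsf V_b)}\to0$ as $\kappa\to\infty$. Take the mean square, let $t\to\infty$, and then let $\kappa\to\infty$. By dominated convergence, the limit in the lemma equals $\mathbb E\sum_a\psi_a(0)^4>0$. ∎

## Appendix B: The Pinned Domain Wall

*Proof of Lemma 3.* Let $\mathcal H^0_L$ be the Hamiltonian with all $\mu_x=W$, and let $e_L$ be its lowest eigenvalue over all sectors. All its terms are nonnegative, so $e_L$ is nondecreasing. The reference configuration gives $e_L\le1/2$. Fix $R\ge1$ with $\lim_Le_L-e_R\le W/8$.

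For $L\ge R$, let $q_*$ be the charge of a ground state of $\mathcal H^0_L$. Let $\Pi$ project onto configurations with no defect outside the central $2R$ sites. Then
$$\mathcal H^0_L\ge e_R+W(1-\Pi),\qquad(1-\sigma/W)\mathcal H^0_L\le\mathcal H\le\mathcal H^0_L .$$
In the sector $q_*$ we have $E_0\le e_R+W/8$. For small $\sigma$ it follows that
$$\mathcal H-E_0\ge W(3/4-\Pi). \tag{14}$$

By the Perron–Frobenius theorem, the normalized ground state $\psi$ in this sector is unique and positive. For any real function $g$ of the configuration $\mathbf n$,
$$\langle g\psi,(\mathcal H-E_0)g\psi\rangle=\frac12\sum_{\{\mathbf n,\mathbf n'\}}\psi(\mathbf n)\psi(\mathbf n')\big(g(\mathbf n)-g(\mathbf n')\big)^2, \tag{15}$$
where the sum runs over pairs related by one nearest-neighbor exchange.

**Decay.** Let $\varrho(\mathbf n)$ be the largest distance of a defect from the central region, with $\varrho=0$ if no defect lies outside it. An exchange changes $\varrho$ by at most $1$, and from any configuration at most four exchanges change it.

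For $g=e^{\kappa\varrho}$ with $\kappa\le1$, the right side of (15) is thus at most $C\kappa^2\|g\psi\|^2$. Since $\Pi g\psi=\Pi\psi$, (14) gives $\|g\psi\|^2\le2$ for small $\kappa$. Hence
$$\frac{\partial E_0}{\partial\mu_x}=\langle\psi,d_x\psi\rangle\le Ce^{-2\kappa|x|}.$$

**Gap.** Let $\Omega$ be the set of configurations of charge $q_*$ in the range of $\Pi$. It has at most $4^R$ elements and is connected by exchanges. By (14), $\|\Pi\psi\|^2\ge3/4$.

The diagonal entries of $\mathcal H$ on $\Omega$ are bounded by a constant. The eigenvalue equation therefore gives $\psi(\mathbf n')\le C\psi(\mathbf n)$ for neighbors in $\Omega$, and so $\psi\ge c$ on $\Omega$.

Suppose the next eigenvalue is $E_0+\Delta$ with $\Delta\le W/4$. The span of the first two eigenvectors contains a real unit vector $g\psi$ that vanishes at a chosen point of $\Omega$. By (15), $|g|\le C\sqrt\Delta$ on $\Omega$, so $\|\Pi g\psi\|^2\le C\Delta$. On the other hand, (14) gives $\|\Pi g\psi\|^2\ge1/2$. Thus $\Delta\ge c$. ∎
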